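# THE PRICE OF AN INFEASIBLE START IN BUNDLE METHODS WITHOUT A PENALTY FUNCTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The proximal bundle method of Sagastizábal and Solodov treats a convex constraint through the improvement function, and so needs neither a feasible starting point nor a penalty parameter. We determine what this costs in oracle calls, for normalized Lipschitz problems of unrestricted dimension. For a fixed descent parameter, bringing the constraint violation of the serious iterates down to $\eta$ takes $\Theta(\eta^{-3})$ calls in the worst case, even with the best choice of all proximal parameters and bundles. Minimizing the constraint alone takes $O(\eta^{-2})$ calls. For each $\eta$, one linear program gives the lower bound for all these choices. With full memory and deterministic rules, the lower bound holds for every acceptance test that requires the improvement function to decrease. For a Slater margin $\sigma\le1/8$, an objective tolerance $\varepsilon\le1/8$, a feasibility tolerance $\eta\le\sigma\varepsilon$ and a fixed descent parameter, the best attainable complexity is $\Theta(\sigma^{-2}\varepsilon^{-2}+\sigma^{-3}\log(\sigma/\eta))$. The second term disappears if the starting point is feasible.

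**Key words.** bundle methods, improvement function, oracle complexity, lower bounds.

**AMS subject classifications.** 90C25, 90C60, 65K05

## 1. Introduction and motivation.

Let $f$ and $c$ be finite convex functions on a Euclidean space, accessed through an oracle that returns both values and one subgradient of each. We are interested in the number of oracle calls that bundle methods spend on the problem

$$\min f(x)\quad\text{subject to}\quad c(x)\le0. \tag{1.1}$$

Without the constraint, much is known. For Lipschitz functions, Kiwiel [7] showed that the proximal bundle method reaches accuracy $\varepsilon$ in $O(\varepsilon^{-3})$ iterations. Díaz and Grimmer [4] showed that a well-chosen proximal parameter gives $O(\varepsilon^{-2})$, which is optimal among first-order methods in high dimension [15, 16]. Liao and Zheng [11] extended these bounds to composite and Hölder smooth problems. Liang and Monteiro [10] obtained optimal complexity with a different test for serious steps. Thus, in the unconstrained case, tuning removes the exponent 3.

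For (1.1), the classical bundle methods that avoid penalization work with feasible serious iterates [14, 6], so a first phase is needed to find one. Sagastizábal and Solodov [18] dispensed with that phase. At a stability center $x^k$, feasible or not, they run the unconstrained method on the *improvement function*

$$y\mapsto\max\{f(y)-f(x^k),\,c(y)\} \tag{1.2}$$

until it makes a serious step. They prove convergence under mild conditions and leave the proximal parameters and the bundle management largely to the user. In their experiments, the method uses fewer than three times the oracle calls of an ideal run, in which $f(x^k)$ in (1.2) is replaced by the optimal value. Kiwiel [8] later added a multiple of the constraint violation to the target $f(x^k)$.

We ask how efficient the method of [18] can become if this freedom is used in the best possible way. One limitation is known. Methods of centers converge linearly, at a rate that deteriorates as the Lagrange multiplier grows [17, 8]. A similar factor appears in upper bounds for level-set methods [12, 3], and recent algorithms reduce its effect by secant steps [3] or adaptive exact penalties [13].

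That limitation concerns the number of *serious* steps, and it does not determine the number of oracle calls. The bundle is carried from one center to the next, so many short serious steps may cost no more than a few long ones. We show that this is what happens inside the feasible set, for a suitable rule. Outside the feasible set, no rule achieves it.

To be specific, normalize the Lipschitz constants and the initial distances to one, and suppose that $c$ takes a value at most $-\sigma$ within unit distance of the starting point. Our results are the following.

- For $\sigma\le1/8$ there is a linear program on which the method needs $\Omega(m\sigma^{-3}\log(\sigma/\eta))$ calls to reduce the violation at the center from $\sigma$ to $\eta$, where $m$ is the descent parameter (Theorem 3.2). The proximal parameters and the bundles may be chosen with complete knowledge of the problem. A variant gives a bound for all trial points (Corollary 3.3).
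- For deterministic methods with full memory, the bound holds without the factor $m$. The descent test may be replaced by any test that requires a decrease of the improvement function (Theorem 3.4).
- For fixed $m$ the lower bound is attained. This yields the best possible complexity of the method, up to constants, from feasible and from infeasible starting points (Theorem 4.4).

The results cover Kiwiel's target with a fixed coefficient $\rho$. As long as $(1+\rho)\sigma\le1/8$, the additional cost is divided by $1+\rho$, up to constants. To remove the loss, $\rho$ must therefore be of the order of the multiplier, like an exact penalty parameter.

To our knowledge, these are the first lower bounds for this family that exceed the general first-order bound for every choice of proximal parameters while matching an upper bound. The dimension of our examples is of the order of the number of iterations. They use the classical device of revealing one coordinate per oracle call [15, 16], but its usual consequence is only a bound of order $\sigma^{-2}$ for reaching feasibility. The additional factor comes from the accuracy that (1.2) forces on the model.

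Section 2 describes the problems and the method. Section 3 contains the lower bounds and Section 4 the matching upper bounds. Section 5 compares the method with a two-phase approach and with the ideal run of [18].

Norms are Euclidean, $\xi^+=\max\{\xi,0\}$, and $\bar f$ is the optimal value of (1.1). We write $A\asymp B$ if $A/B$ lies between two positive constants that depend only on $m$.

## 2. Preliminaries.

We first fix the class of problems. We then state the method with enough freedom to include every bundle management allowed in [18].

### 2.1. The class of problems.

For $\sigma\ge0$, let $\mathcal P(\sigma)$ consist of all problems (1.1), in any dimension, together with an oracle and a starting point $x^0$, such that:

- $f$ and $c$ are convex and 1-Lipschitz;
- there are a solution $\bar x$ and a point $\hat x$ with $c(\hat x)\le-\sigma$, both within distance 1 of $x^0$.

The subclass with $c(x^0)\le0$ is denoted by $\mathcal P_{\rm feas}(\sigma)$. A general Lipschitz constant $M$ and distance bound $R$ are reduced to this case by dividing $x$ by $R$ and both functions by $MR$. In the method, this only rescales the proximal parameters.

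### 2.2. The method.

Fix $\rho\ge0$. At the center $x^k$, put $c_k=c(x^k)$ and

$$\tau_k=f(x^k)+\rho c_k^+,\qquad h_k(y)=\max\{f(y)-\tau_k,\,c(y)\}.$$

Then $h_k(x^k)=c_k^+$, and $\rho=0$ gives (1.2). Let $F_i$ and $C_i$ be the linearizations of $f$ and $c$ returned at the trial point $y^i$. A *cut* at iteration $\ell$ is an affine function

$$\sum_{i<\ell}\big(\alpha_i(F_i-\tau_k)+\beta_iC_i\big)-\gamma,\qquad \alpha_i,\beta_i,\gamma\ge0,\quad\sum_{i<\ell}(\alpha_i+\beta_i)=1. \tag{2.1}$$

Every cut is a 1-Lipschitz minorant of $h_k$.

**ALGORITHM 2.1.**

**Step 0.** Fix $m\in(0,1)$. Call the oracle at $y^0=x^0$, and set $k=0$, $\ell=1$.

**Step 1.** Choose a finite nonempty set of cuts, and let $\psi_\ell$ be their maximum. For $t>0$ define

$$\delta_\ell(t)=h_k(x^k)-\min_y\Big\{\psi_\ell(y)+\frac1{2t}\|y-x^k\|^2\Big\}. \tag{2.2}$$

**Step 2.** Choose a stepsize $t_\ell>0$. Let $y^\ell$ be the minimizer in (2.2) for $t=t_\ell$, and put $\delta_\ell=\delta_\ell(t_\ell)$. Call the oracle at $y^\ell$.

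**Step 3.** If

$$h_k(y^\ell)\le h_k(x^k)-m\delta_\ell, \tag{2.3}$$

the step is *serious*: set $x^{k+1}=y^\ell$ and increase $k$. Otherwise the step is *null*. Increase $\ell$ and return to Step 1.

The stepsize is the reciprocal of the proximal parameter. Each iteration makes one oracle call. We omit the stopping test, since we count iterations until a given accuracy is reached.

By the optimality condition in (2.2), some convex combination $l_\ell$ of the cuts active at $y^\ell$ has gradient $\hat g^\ell=(x^k-y^\ell)/t_\ell$. This *aggregate* is again a cut, and $l_\ell(y^\ell)=\psi_\ell(y^\ell)$. With $\hat e_\ell=h_k(x^k)-l_\ell(x^k)\ge0$, we have

$$\delta_\ell=\hat e_\ell+\frac{t_\ell}2\|\hat g^\ell\|^2,\qquad \delta_\ell\le h_k(x^k)-l_\ell(y^\ell)\le2\delta_\ell. \tag{2.4}$$

### 2.3. Choices of the model.

Algorithm 3.1 of [18] is an instance of Algorithm 2.1 with $\rho=0$. By [18, (3.3)], a stored trial point $y^i$ contributes the cut

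$$C_i\ \text{ if }\ c(y^i)>f(y^i)-\tau_k,\qquad F_i-\tau_k\ \text{ otherwise}. \tag{2.5}$$

Stored aggregates are lowered by $(\tau_{k+1}-\tau_k)^+$ after a serious step [18, (3.6)]. This preserves the form (2.1), because $0\le\sum_i\alpha_i\le1$.

We call the models *standard* if, for every $\ell$,

- $\psi_\ell$ majorizes a cut that equals $h_k$ at $y^{\ell-1}$, and
- $\psi_\ell\ge l_{\ell-1}$ whenever iteration $\ell-1$ was a null step.

The models of [18] are standard for every bundle size. We say that the method has *full memory* if $\psi_\ell$ is always the maximum of the cuts (2.5) over all $i<\ell$, or always the maximum of both $F_i-\tau_k$ and $C_i$ over all $i<\ell$.

## 3. Lower bounds.

Throughout this section, $\sigma>0$ and $(1+\rho)\sigma\le1/8$. Put

$$a=4\sigma,\qquad q=(1+\rho)a\le\tfrac12,\qquad\text{so that}\qquad qa^2=64(1+\rho)\sigma^3.$$

The variable is $x=(u,v)\in\mathbb R\times\mathbb R^n$, and $x^0=0$. Both main examples have the form

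$$f(x)=u,\qquad c(x)=r(x)+\tfrac12\max\{0,\varphi_1(v),\dots,\varphi_n(v)\},\qquad r(x)=\sigma-au, \tag{3.1}$$

where the $\varphi_i$ are linear and $\|\nabla\varphi_i\|^2\le5/4$. We call $p_i=r+\varphi_i/2$ the $i$th *piece*.

Such a problem is a linear program, and it belongs to $\mathcal P(\sigma)$ with $\bar x=(1/4,0)$ and $\hat x=(1/2,0)$. Its Lagrange multiplier is $1/a$, and $c_0=\sigma$.

When the oracle has returned only pieces as linearizations of $c$, the aggregate can be written as

$$l_\ell(x)=\alpha(u-\tau_k)+\sum_i\beta_ip_i(x)-\gamma,\qquad \beta:=\sum_i\beta_i=1-\alpha,$$

where the weights are now indexed by pieces. With $t=t_\ell$, the trial point $y^\ell=(u,v)$ then satisfies

$$u=u^k+t(a\beta-\alpha),\qquad v=v^k-\frac t2\sum_i\beta_i\nabla\varphi_i,\qquad r(x^k)-r(y^\ell)\le a^2t\beta. \tag{3.2}$$

The next lemma is the familiar restriction on the rate of a method of centers. We write $D_k=c_k-c_{k+1}$.

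**LEMMA 3.1.** *If $c_k=r(x^k)>0$ and $h_k(y)\le c_k$, then $r(y)\ge(1-q)c_k$. Consequently, suppose that $c=r$ at $x^0,\dots,x^K$ and that $h_k(x^{k+1})\le h_k(x^k)$ for $k<K$. Then these centers are infeasible, and*

$$0\le D_k\le qc_k,\qquad \log_2\frac\sigma{c_K}\le2\sum_{k<K}\frac{D_k}{c_k}. \tag{3.3}$$

*Proof.* The inequality $f(y)-\tau_k\le c_k$ says that $u$ increases by at most $(1+\rho)c_k$. Hence $r$ decreases by at most $qc_k$. The rest follows by induction and from $-\log_2(1-\xi)\le2\xi$ on $[0,1/2]$. □

### 3.1. Arbitrary stepsizes and bundles.

Take $\varphi_i(v)=v_i$, that is,

$$f(x)=u,\qquad c(x)=\sigma(1-4u)+\tfrac12\max\{0,v_1,\dots,v_n\}. \tag{3.4}$$

The oracle returns the piece of smallest index that attains $c(x)$, and returns $r$ if there is none.

The idea is easiest to see for $\rho=0$. To halve the violation, the serious stepsizes must add up to order $1/\sigma$, and this lowers $\sum_iv_i$ by the same order. A serious step reduces $c$ by only $O(\sigma^2)$, so the descent test requires a model that is accurate to $O(\sigma^2)$. The piece $p_i$ loses that accuracy once $|v_i|$ exceeds order $\sigma^2$. Hence order $\sigma^{-3}$ pieces are used up.

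**THEOREM 3.2.** *Let $(1+\rho)\sigma\le1/8$, and apply Algorithm 2.1 to (3.4), with any models and any stepsizes. If $x^K$ is the center after $N\le n$ iterations, then $c_K>0$ and*

$$N\ \ge\ \frac{m}{2^{13}(1+\rho)\sigma^3}\,\log_2\frac{\sigma}{c_K}. \tag{3.5}$$

*Proof.* We claim that, for $\ell\le n$, the point $y^\ell$ has $v\le0$ and $v_i=0$ for $i>\ell$. If this holds for $y^j$ with $j<n$, the oracle at $y^j$ returns one of $p_1,\dots,p_{j+1}$. The claim therefore follows by induction from (3.2). In particular, $c=r$ at $y^0,\dots,y^N$, Lemma 3.1 applies, and only $p_1,\dots,p_N$ occur in the first $N$ aggregates.

Consider the serious step from $x^k$ to $x^{k+1}$, with stepsize $t$ and nominal decrease $\delta$. By (2.3) and (3.3),

$$m\delta\le D_k\le qc_k.$$

Since $u^{k+1}\ge u^k$, relation (3.2) gives $\alpha\le a\beta\le\beta$. Hence $\beta\ge1/2$.

Both $u^{k+1}-\tau_k$ and $r(x^{k+1})$ are at most $c_k$, and $\gamma\ge0$. So (2.4) gives

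$$c_k-2\delta\le l_\ell(x^{k+1})\le c_k-\tfrac12\sum_i\beta_i|v_i^{k+1}|,$$

and therefore

$$\sum_i\beta_i|v_i^{k+1}|\le4qc_k/m. \tag{3.6}$$

Put $E_k=16qc_k/m$ and $I_k=\{i\le N:\ |v_i^{k+1}|\le E_k\}$. By (3.6), the indices outside $I_k$ carry total weight at most $1/4\le\beta/2$. Using (3.2), we obtain

$$\sum_{i\in I_k}(v_i^k-v_i^{k+1})\ \ge\ \frac{t\beta}4\ \ge\ \frac{D_k}{4a^2}. \tag{3.7}$$

Now fix an index $i$ that belongs to some $I_k$, and let $\bar k<K$ be the last such $k$. The sequences $v_i^k$ and $E_k$ are nonincreasing, and $v_i^0=0$. Thus

$$\sum_{k:\ i\in I_k}\frac{v_i^k-v_i^{k+1}}{E_k}\le\frac{|v_i^{\bar k+1}|}{E_{\bar k}}\le1.$$

Summing over $i\le N$, and using (3.7) and (3.3), we conclude that

$$N\ge\sum_{k<K}\frac{D_k}{4a^2E_k}=\frac m{64qa^2}\sum_{k<K}\frac{D_k}{c_k}\ge\frac m{128qa^2}\log_2\frac\sigma{c_K}.$$

This is (3.5). □

Theorem 3.2 concerns the centers, which are the output of the method. On (3.4), a rejected trial point may happen to be feasible. One more variable excludes this for the algorithm of [18], so recording the best trial point does not help.

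**COROLLARY 3.3.** *Let $\rho=0$, $\sigma\le1/8$ and $0<\eta<\sigma/2$. There is a linear program in $\mathcal P(\sigma)$ on which, for every run of* [18, Algorithm 3.1], *the violation at $y^\ell$ is at least $\eta$ whenever*

$$\ell\le2^{-13}m\sigma^{-3}\log_2\frac{\sigma}{2\eta}. \tag{3.8}$$

*Proof.* Take $n$ larger than the right-hand side of (3.8). Add a variable $w$, initially zero, and replace the function $c$ of (3.4) by $\tilde c=\max\{c,\ \eta-4\sigma w\}$. The oracle returns the new affine function only where it is strictly larger than $c$. The points $(1/4,0,1/2)$ and $(1/2,0,1/2)$ show that the problem belongs to $\mathcal P(\sigma)$.

We show by induction that, in the range (3.8), the run has $w=0$ and is also a run of Algorithm 2.1 on (3.4). As long as this holds, Theorem 3.2 gives $c_k\ge2\eta$ for all centers.

Suppose that the new function is returned at $y^i$. Then $r(y^i)<\eta$, and for each of these centers

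$$f(y^i)-f(x^k)=\frac{c_k-r(y^i)}a>\frac{c_k}{2a}\ge c_k>\eta=\tilde c(y^i).$$

So the new function does not affect $h_k(y^i)$, and (2.5) does not select it. The descent tests therefore agree in the two problems, and the next model consists of cuts for (3.4). This completes the induction. Finally, $\tilde c\ge\eta$ wherever $w=0$. □

### 3.2. Arbitrary acceptance tests.

The bound (3.5) vanishes as $m\to0$, which suggests weakening the descent test. We next show that this does not help a method with full memory. We allow any test that accepts $y^\ell$ at an infeasible center only if

$$h_k(y^\ell)<h_k(x^k). \tag{3.9}$$

The test (2.3) has this property for every $m>0$. Indeed, by (2.4), $\delta_\ell=0$ would make $x^k$ a minimizer of $h_k$. This is impossible, because $h_k=c$ near an infeasible center and the problem is feasible.

An inaccurate model is no longer a reason for rejection, so the constraint itself must prevent descent. Whenever the method accepts a step with an inaccurate model, our construction responds with order $\sigma^{-2}$ pieces that must all be discovered before the next serious step.

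**THEOREM 3.4.** *Let $(1+\rho)\sigma\le1/8$. Consider Algorithm 2.1 with full memory, and with (2.3) replaced by any test satisfying (3.9). Suppose that the stepsizes and the acceptance decisions are deterministic functions of the information received. Then for every $N$ there is a problem of the form (3.1), with a suitable oracle, on which the center $x^K$ after $N$ iterations satisfies $c_K>0$ and*

$$N\ \ge\ \frac{1}{2^{13}(1+\rho)\sigma^3}\,\log_2\frac{\sigma}{c_K}.$$

*Proof.* Put $L=\lfloor1/(16a^2)\rfloor+1$ and $n=N+L$. In this proof, $E_k=4qc_k$.

*The construction.* We partition $\{1,\dots,n\}$ into consecutive blocks, each either *short* (one index) or *long* ($L$ indices). Let $A_i(v)$ be the average of the coordinates that precede $i$ in its block, with $A_i=0$ if there are none. Define

$$\varphi_i(v)=v_i-\tfrac12A_i(v).$$

The gradient of $\varphi_i$ is supported on the block of $i$, has squared norm at most $5/4$, and has entries summing to at least $1/2$.

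An index $i$ is *known* if $p_i$ is in the model. A block is *complete* if all its indices are known, and *open* if some but not all are known. A serious step from $x^k$ to $x^{k+1}$ is *deep* if $\varphi_i(v^{k+1})<-E_k$ for every index known when the step was computed. Other serious steps are *shallow*.

The partition is chosen during the run. The first block is long, and the oracle returns $p_1$ at $x^0$. When the known indices are $1,\dots,j$, the oracle returns $p_{j+1}$ at the next trial point. When the first index of a later block becomes known, that block is declared long if the iteration just finished was a deep step, and short otherwise. Indices left over at the end form short blocks.

We verify by induction that the following hold at the start of iteration $\ell\le N$, however the partition is completed.

(a) The known indices are $1,\dots,j$ for some $j\le\ell$. All earlier answers are valid and are among $p_1,\dots,p_{j+1}$. The piece returned at $x^k$ is in the model.

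(b) We have $\varphi_i(v^k)\le0$ for all $i$, and $c_k=r(x^k)>0$. The vector $v^k$ vanishes outside the complete blocks.

(c) No earlier serious step was computed while a block was open.

These statements are clear for $\ell=1$. Assume them at iteration $\ell$, and write $y^\ell=(u,v)$ and $t=t_\ell$.

*The next answer is valid.* First, $\beta>0$. Otherwise $y^\ell=(u^k-t,v^k)$ and $\psi_\ell(y^\ell)=u-\tau_k<0$, whereas the piece returned at $x^k$ has the value $c_k+at>0$ at $y^\ell$.

Put $\Phi=\max_{i\le j}\varphi_i(v)$, and $\beta_B=\sum_{i\in B}\beta_i$ for a block $B$. The model contains no aggregates, so every piece with positive weight is active at $y^\ell$. Thus $\beta_i>0$ implies $\varphi_i(v)=\Phi$. By (3.2),

$$\beta_B\Phi=\sum_{i\in B}\beta_i\varphi_i(v^k)-\frac t2\Big\|\sum_{i\in B}\beta_i\nabla\varphi_i\Big\|^2,\qquad \sum_{i\in B}(v_i^k-v_i)\ge\frac{t\beta_B}4. \tag{3.10}$$

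The vector inside the norm is nonzero when $\beta_B>0$, because its entries have a positive sum. Therefore

$$\Phi<\max_{i\in B,\ i\le j}\varphi_i(v^k)\le0\qquad\text{if }\beta_B>0. \tag{3.11}$$

In particular, $\varphi_i(v)<0$ for every known $i$.

Also, $v_i=0$ for $i>j$. If no block is open, it follows that $\varphi_i(v)=0$ for all $i>j$. If a block $B$ is open and has $\nu$ known indices, then $v^k$ vanishes on $B$, and (3.10) gives

$$\varphi_{j+1}(v)=-\frac1{2\nu}\sum_{i\in B}v_i\ \ge\ \frac{t\beta_B}{8\nu}\ \ge0. \tag{3.12}$$

Later indices of $B$ give the same sum with a larger denominator, and later blocks give zero.

In both cases $c(y^\ell)=p_{j+1}(y^\ell)$, so the answer is valid. A piece $p_i$ is returned only where $\varphi_i\ge0$. Hence $y^\ell$ differs from every point at which a known piece was returned, and no point receives two different answers.

*An open block forces a null step.* Suppose that $B$ is open and that $y^\ell$ is accepted. By Lemma 3.1, $r(y^\ell)\ge(1-q)c_k$.

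Assume first that some earlier block has positive weight. Then $B$ is not the first block. By (c), it was opened by the deep step that produced $x^k$, when all earlier blocks were complete. So (3.11) gives $\Phi<-E_{k-1}\le-E_k$. From $v_i=\varphi_i(v)+A_i(v)/2$, induction along $B$ shows that $v_i\le\Phi$ for each known $i\in B$. Therefore $\varphi_{j+1}(v)\ge E_k/2$, and

$$c(y^\ell)\ge(1-q)c_k+E_k/4=c_k.$$

If no earlier block has positive weight, then $\beta=\beta_B$. Since $\nu\le L-1\le1/(16a^2)$, relations (3.2) and (3.12) give

$$c(y^\ell)\ge c_k-a^2t\beta+\frac{t\beta}{16\nu}\ge c_k.$$

Both cases contradict (3.9), so (c) is preserved.

At a serious step, then, no block is open and $\varphi_i(v)\le0$ for all $i$. With Lemma 3.1, this preserves (b). Moreover, $u^{k+1}>u^k$, so the target $\tau_k=\rho\sigma+(1-\rho a)u^k$ increases. Pieces selected by (2.5) therefore stay selected, and $p_{j+1}$ enters the model because $c_{k+1}>0$. At a null step, the only piece that can enter is $p_{j+1}$. Thus (a) is preserved too, and the induction is complete. In particular, (3.3) holds.

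*Counting deep steps.* Before each deep step, the long block opened by the previous deep step, or at the start, has been completed. These blocks are disjoint subsets of $\{1,\dots,N\}$. So there are at most $N/L\le16a^2N$ deep steps, and

$$\sum_{k\text{ deep}}\frac{D_k}{c_k}\le16qa^2N. \tag{3.13}$$

*Counting shallow steps.* Let $t^{(k)}$, $\beta_B^{(k)}$ and $\Phi_k$ refer to the serious step from $x^k$. Fix a block $B$ that has positive weight in some shallow step, and let $\bar k$ be the last such step.

The block $B$ is complete from the first serious step in which it has positive weight. From then on, $\max_{i\in B}\varphi_i(v^k)$ is nonincreasing in $k$. Indeed, it is unchanged if $\beta_B^{(k)}=0$, and by (3.11) it drops to $\Phi_k$ otherwise. Hence

$$\Phi_k\ge\Phi_{\bar k}\ge-E_{\bar k}\qquad\text{whenever }k\le\bar k\text{ and }\beta^{(k)}_B>0.$$

We claim that $v_i^k\ge-2E_{\bar k}$ for $i\in B$ and $k\le\bar k+1$. We use induction on $k$ and, within a step, induction on $i$. If $p_i$ has weight zero, $v_i$ does not decrease, since no other gradient has a positive $i$th entry. If $p_i$ has positive weight, then

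$$v_i^{k+1}=\Phi_k+\tfrac12A_i(v^{k+1})\ge-E_{\bar k}-E_{\bar k}.$$

This proves the claim.

The second relation in (3.10) now gives $\sum_{k\le\bar k}t^{(k)}\beta_B^{(k)}\le8E_{\bar k}|B|$. Since $E_k$ is nonincreasing,

$$\sum_{k\text{ shallow}}\frac{t^{(k)}\beta_B^{(k)}}{E_k}\le8|B|.$$

The blocks concerned are complete, so their total size is at most $N$. Summing over them, and using (3.2) and $E_k=4qc_k$, we obtain

$$\sum_{k\text{ shallow}}\frac{D_k}{c_k}\le32qa^2N. \tag{3.14}$$

By (3.3), (3.13) and (3.14),

$$\log_2(\sigma/c_K)\le96qa^2N\le2^{13}(1+\rho)\sigma^3N.\qquad\square$$

### 3.3. Feasible starting points.

For completeness, we adapt the classical example [16, Section 3.2] to $\mathcal P_{\rm feas}(\sigma)$.

**PROPOSITION 3.5.** *Let $0<\sigma,\varepsilon\le1/8$ and $n=\lfloor1/(72\sigma^2\varepsilon^2)\rfloor$. There is a problem in $\mathcal P_{\rm feas}(\sigma)$ on which no point $y^\ell$ of Algorithm 2.1 with $\ell<n$ satisfies both $f(y^\ell)\le\bar f+\varepsilon$ and $c(y^\ell)\le\sigma\varepsilon$.*

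*Proof.* Take $x^0=0$ and

$$f(u,v)=-u,\qquad c(u,v)=\sigma u+\max\{v_1/2,\dots,v_n/2,\,-3\sigma\varepsilon\}.$$

The oracle uses the first maximal term. We have $\bar f=-3\varepsilon$, attained at $u=3\varepsilon$, $v_i=-6\sigma\varepsilon$, a point of norm at most 1. We may take $\hat x=(-1,0)$.

As in Theorem 3.2, $y^\ell$ has $v_n=0$ for $\ell<n$. Hence $c(y^\ell)\le\sigma\varepsilon$ forces $u\le\varepsilon$, and so $f(y^\ell)\ge\bar f+2\varepsilon$. □

## 4. Matching upper bounds.

In this section the models are standard but otherwise arbitrary, and $\kappa=(1-m)^2/8$. The iterations made with a given center form a *cycle*.

We choose the stepsizes so that the nominal decrease is constant within each cycle. This is a scalar equation in $t$, and solving it requires no oracle calls. Prescribing the model decrease is the idea of level methods [9, 1], whose link with the proximal parameter is exploited in [2]. The null-step estimate (4.3) below is of the type used in [7, 4].

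**LEMMA 4.1.** *Let $d>0$, and suppose that $h_k(z)\le h_k(x^k)-2d$ for some $z$. Then the stepsizes of the cycle at $x^k$ can be chosen so that $\delta_\ell=d$ at every iteration. With any such choice, the cycle ends in a serious step after $N_k$ iterations, where*

$$2\kappa d^2N_k\le\|x^k-z\|^2-\|x^{k+1}-z\|^2. \tag{4.1}$$

*Proof.* Write $x=x^k$ and $h=h_k$. The function $\delta_\ell(\cdot)$ is nonnegative and nondecreasing. Moreover,

$$\delta_\ell(t')\le(t'/t)\,\delta_\ell(t)\qquad\text{for }t'\ge t. \tag{4.2}$$

To see this, let $y'$ be the minimizer in (2.2) for $t'$. Test the problem for $t$ at $x+(t/t')(y'-x)$, and use convexity and $\psi_\ell(x)\le h(x)$. It follows that $\delta_\ell(\cdot)$ is continuous. Testing at $z$ shows that $\delta_\ell(t)>d$ for large $t$.

At the first iteration of the cycle, $\psi_\ell(x)=h(x)$ and $\psi_\ell$ is 1-Lipschitz, so $\delta_\ell(t)\le t/2$. The equation $\delta_\ell(t)=d$ is therefore solvable, and every solution is at least $2d$.

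Suppose that iteration $\ell$ is a null step with $\delta_\ell=d$ and $t=t_\ell\ge2d$. Let $l'\le\psi_{\ell+1}$ be a cut with $l'(y^\ell)=h(y^\ell)$. The failure of (2.3), together with (2.4), gives $l'(y^\ell)-l_\ell(y^\ell)\ge(1-m)d$.

Put $\theta=(1-m)d/(4t)\le1$. We have $\psi_{\ell+1}\ge l_\ell+\theta(l'-l_\ell)$, and $l'-l_\ell$ is 2-Lipschitz. So, for every $y$,

$$\begin{aligned}\psi_{\ell+1}(y)+\frac{\|y-x\|^2}{2t}&\ge h(x)-d+\frac{\|y-y^\ell\|^2}{2t}+\theta(1-m)d-2\theta\|y-y^\ell\|\\&\ge h(x)-d+\theta(1-m)d-2\theta^2t.\end{aligned}$$

That is,

$$\delta_{\ell+1}(t)\le d-\kappa d^2/t. \tag{4.3}$$

Hence $\delta_{\ell+1}(t')=d$ is solvable, and every solution exceeds $t$. By (4.2), every solution satisfies

$$t'\ge\frac{t}{1-\kappa d/t}\ge t+\kappa d.$$

Thus the $j$th stepsize of the cycle is at least $j\kappa d$.

Finally, $l_\ell(z)\le h(x)-2d$ and (2.4) give

$$\langle\hat g^\ell,x-z\rangle\ge2d-\hat e_\ell=d+\frac{t_\ell}2\|\hat g^\ell\|^2.$$

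At the $j$th iteration of the cycle, therefore,

$$\|y^\ell-z\|^2\le\|x-z\|^2-2t_\ell d\le\|x-z\|^2-2j\kappa d^2.$$

So the cycle is finite, and (4.1) holds. □

We first apply the lemma to the reduction of the violation.

**PROPOSITION 4.2.** *Consider a problem in $\mathcal P(\sigma)$, with $\sigma\ge0$, and let $\eta>0$ and $\rho\ge0$. While $c_k>\eta$, choose the stepsizes so that $\delta_\ell=s_kb_k/2$, where*

$$b_k=c_k+\sigma,\qquad s_k=\min\{1,(1+\rho)c_k/2\}.$$

*This is possible, and a center with $c_k\le\eta$ and $\|x^k-\hat x\|\le1$ is reached in at most*

$$\frac{6}{\kappa m(\sigma+\eta)^2}+\frac{8}{\kappa m(1+\rho)}\int_\eta^\infty\frac{d\xi}{\xi(\xi+\sigma)^3} \tag{4.4}$$

*iterations.*

*Proof.* Suppose that $c_k>\eta$ and $\|x^k-\hat x\|\le1$. Then $b_k\le c_k-c(\hat x)\le1$. The point $z=x^k+s_k(\hat x-x^k)$ satisfies

$$c(z)\le c_k-s_kb_k,\qquad f(z)-\tau_k\le s_k-\rho c_k\le c_k-s_k\le c_k-s_kb_k.$$

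Lemma 4.1 applies with $d=s_kb_k/2$. Together with (2.3), it gives

$$N_k\le\frac2{\kappa b_k^2},\qquad c_k-c_{k+1}\ge\frac{ms_kb_k}2. \tag{4.5}$$

Put $\Delta=x^{k+1}-x^k$. By (4.1), $\|\Delta\|^2\le2s_k\langle\Delta,\hat x-x^k\rangle$. Since $0<s_k\le1$, also $\|\Delta\|^2\le2\langle\Delta,\hat x-x^k\rangle$, which means that $\|x^{k+1}-\hat x\|\le\|x^k-\hat x\|$. The argument can thus be repeated, and by (4.5) it ends after finitely many cycles.

It remains to sum $b_k^{-2}$ over these cycles. When $s_k=1$, we have $b_{k+1}\le(1-m/2)b_k$. Since $b_k>\sigma+\eta$, such cycles contribute at most $2/(m(\sigma+\eta)^2)$ in total. The last cycle contributes at most $(\sigma+\eta)^{-2}$. For every other cycle, $c_{k+1}>\eta$, and (4.5) gives

$$\frac1{b_k^2}\le\frac4{m(1+\rho)}\,\frac{c_k-c_{k+1}}{c_kb_k^3}\le\frac4{m(1+\rho)}\int_{c_{k+1}}^{c_k}\frac{d\xi}{\xi(\xi+\sigma)^3}.$$

Adding these bounds and multiplying by $2/\kappa$ proves (4.4). □

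In this proof, the point $z$ changes from cycle to cycle, because the objective may have to increase. When the objective has to decrease, one point $z$ serves for all cycles, and (4.1) telescopes.

**PROPOSITION 4.3.** *Consider a problem in $\mathcal P(\sigma)$, and let $\sigma,\varepsilon\in(0,1]$, $\eta\ge0$ and $\rho\ge0$. Suppose that $c_{k_0}\le\eta$ and $\|x^{k_0}-\hat x\|\le1$. From this center on, choose the stepsizes so that $\delta_\ell=\sigma\varepsilon/8$. This is possible until a center with $f(x^k)\le\bar f+\varepsilon$ and $c_k\le\eta$ is reached, which takes at most $288/(\kappa\sigma^2\varepsilon^2)$ further iterations.*

*Proof.* By (2.3), $c_k^+$ is nonincreasing. Put $z=\bar x+(\varepsilon/4)(\hat x-\bar x)$ and $d=\sigma\varepsilon/8$. Since $\|\hat x-\bar x\|\le2$, we have

$$f(z)\le\bar f+\varepsilon/2,\qquad c(z)\le-2d,\qquad\|x^{k_0}-z\|\le3.$$

As long as $f(x^k)>\bar f+\varepsilon$, it follows that $h_k(z)\le-2d\le h_k(x^k)-2d$. Summing (4.1) over these cycles gives $2\kappa d^2\sum_kN_k\le9$. □

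We can now state the best performance of the method. A *strategy* is a deterministic rule for choosing the models and stepsizes from the oracle answers, the parameters of the class and the tolerances. Given a class and a goal, let $N^*$ be the least $N$ such that some strategy produces, on every problem of the class, a center meeting the goal within $N$ iterations.

**THEOREM 4.4.** *Fix $m\in(0,1)$ and $\rho\ge0$.*

*(i) Let $0<(1+\rho)\eta\le1/16$. For the goal $c(x^k)\le\eta$ on $\mathcal P(0)$,*

$$N^*\asymp\frac1{(1+\rho)\eta^3}.$$

*(ii) Let $0<(1+\rho)\sigma\le1/8$, $0<\varepsilon\le1/8$ and $0<\eta\le\sigma\varepsilon$. For the goal $f(x^k)\le\bar f+\varepsilon$ and $c(x^k)\le\eta$,*

$$N^*\asymp\frac1{\sigma^2\varepsilon^2}\quad\text{on }\mathcal P_{\rm feas}(\sigma),\qquad N^*\asymp\frac1{\sigma^2\varepsilon^2}+\frac{\log(\sigma/\eta)}{(1+\rho)\sigma^3}\quad\text{on }\mathcal P(\sigma).$$

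*The upper bounds are attained with any standard models, including those with two cuts.*

*Proof.* For (i), the lower bound is Theorem 3.2 with $\sigma=2\eta$ and $n$ large. For $\sigma=0$, the integral in (4.4) equals $1/(3\eta^3)$. The first term of (4.4) is at most a constant times the second, because $(1+\rho)\eta\le1/16$.

For (ii), the lower bounds follow from Proposition 3.5 and Theorem 3.2, since the larger of two numbers is at least half their sum. On $\mathcal P_{\rm feas}(\sigma)$, the upper bound is Proposition 4.3 with $k_0=0$. On $\mathcal P(\sigma)$, apply Proposition 4.2 and then Proposition 4.3. Splitting the integral in (4.4) at $\sigma$ bounds it by $\sigma^{-3}(\ln(\sigma/\eta)+1/3)$, and $\sigma/\eta\ge8$. □

## 5. Comparison with two alternatives.

The proof of Lemma 4.1 applies equally to the unconstrained proximal bundle method on any convex 1-Lipschitz function. We use this to compare the method of [18], for which $\rho=0$, with two procedures discussed in that paper. The descent parameter is fixed, and $\sigma\le1/8$.

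*Two phases.* Apply the unconstrained method to $c$ while $c_k>0$, with $z=\hat x$ and $d=(c_k+\sigma)/2$. The distance to $\hat x$ does not increase. Each cycle has at most $2/(\kappa(c_k+\sigma)^2)$ iterations and multiplies $c_k+\sigma$ by at most $1-m/2$. A feasible point is therefore found in $O(\sigma^{-2})$ calls.

Proposition 4.3, with $\eta=0$, then gives an exactly feasible $\varepsilon$-optimal point in $O(\sigma^{-2}\varepsilon^{-2})$ calls overall. In the range of Theorem 4.4(ii), the worst-case cost of omitting the first phase is thus the term $\sigma^{-3}\log(\sigma/\eta)$. It exceeds the cost of that phase by a factor of order at least $1/\sigma$.

*The ideal run.* On problem (3.4), apply the unconstrained method to $h=\max\{f-\bar f,\,c\}$. All iterates have $v\le0$. Hence $z=(1/4,v^k)$ satisfies $h(z)=0$ and $\|x^k-z\|\le h(x^k)/a$.

With $d=h(x^k)/2$, each cycle has at most $2/(\kappa a^2)$ iterations and multiplies $h$ by at most $1-m/2$. For $\eta\le\sigma/2$, the ideal run reaches $h\le\eta$ in $O(\sigma^{-2}\log(\sigma/\eta))$ calls, for every $n$. By Theorem 3.2, for $n$ large, every run of the constrained method is slower by a factor of order at least $1/\sigma$. This holds at each such accuracy, so no tuning can guarantee the bounded ratio observed in [18, Section 5].

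## 6. Concluding remarks.

For a fixed descent parameter and unrestricted dimension, we have determined how far the choice of proximal parameters and bundles can improve the method of [18]. In the parameter ranges of Theorem 4.4:

- from a feasible point, a suitable rule attains the order $\sigma^{-2}\varepsilon^{-2}$ of the classical lower bound;
- from an infeasible point, the best worst-case bound contains an additional term of order $\sigma^{-3}\log(\sigma/\eta)$;
- unlimited memory does not reduce this term, and two cuts suffice to attain it;
- a fixed coefficient $\rho$ in the target divides this term by $1+\rho$.

Theorem 3.2 allows arbitrary bundles but carries the factor $m$, while Theorem 3.4 removes that factor but assumes full memory. We do not know whether a vanishing descent parameter, combined with deliberate deletion of cuts, can beat the exponent 3. Our lower bounds also do not cover variable metrics, line searches, filter acceptance [5], or a coefficient $\rho$ that is increased without bound during the run, as is allowed in [8].

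Finally, the rules of Section 4 use the constants of the class, and they increase the stepsize during null steps. This is permitted by [18, Algorithm 3.1], but lies outside the hypotheses of [18, Theorem 4.5]. Their role here is to show that the lower bounds are sharp.
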